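# The Exact Certification Frontier of a Nonlinear LoRA Layer: Arbitrary Priors, Activation Bandwidth, and Deconvolved Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes certificate for a low-rank adapter can fail because its prior was chosen badly or because no prior would have worked. We determine the best possible tradeoff between risk and KL, including its leading constant, for a LoRA layer followed by a nonlinear activation and token pooling. The optimum ranges over all data-independent priors and all posteriors on arbitrary classifiers. For rank $r$, token dimension $d$, squared adapter norm $D\ge1$, margin $\gamma$, and effective sequence length $1\ll T\ll d/(1+D/r)$, the worst-case KL needed for risk $\tau$ is $(1-2\tau+o(1))K_*$, where

$$K_*=\frac{rd}{2}\log\Big(1+\frac{Ds_*^2}{r\log T}\Big).$$

Here $s_*$ is the least bandwidth at which the activation can be uniformly approximated within $\gamma$. For ReLU, $s_*=\beta/(2\gamma)$, with $\beta$ Bernstein's constant. First, an isotropic Gaussian posterior attains $K_*$ once its activation is deconvolved. Second, no other prior, gauge correction, or compression scheme improves on it. When $T$ is a small multiple of $d$, a rank-one layer is $O(1)$-Lipschitz in its adapter, its linearization costs $O(1)$ nats, and our hard tasks are learnable from $O(1)$ examples. Certifying them with a data-independent prior nevertheless takes $\Theta(d/\log d)$ examples.

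## 1 Introduction

A vacuous PAC-Bayes certificate for a low-rank adapter (Hu et al., 2022) does not tell us whether a better one exists. Mondal and Shihab (2026) call the attainable pairs of risk and KL the *certification frontier*. They compute the smallest KL of an isotropic Gaussian at each posterior width and remove the cost of a poor $GL(r)$ factorization. Their tests apply to a given Gaussian family and take its risk as a measured input. Three questions remain: how wide a posterior can be before prediction is lost, whether another prior or a code can do better, and how much data an independent prior needs before it helps.

The standard analysis treats posterior noise as a perturbation that must stay below the margin (Langford and Shawe-Taylor, 2002; Neyshabur et al., 2018). For a nonlinear layer, this costs a number of nats proportional to the dimension. Compression certificates also pay for each encoded coordinate (Lotfi et al., 2024; Lamb et al., 2026). Deciding whether such costs are necessary requires a lower bound over every prior and every predictor.

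For one adapted layer with pooling, we answer the first two questions exactly and the third up to a logarithm on the extremal tasks. There are three contributions.

- **A posterior wider than the margin.** Deconvolving the activation removes the bias caused by posterior noise, and pooling removes the variance. The posterior can then be wider by a factor of order $\sqrt{\log T}$ (Section 4).
- **A converse for all priors, with the same constant.** The Gaussian KL at that width is also a lower bound for arbitrary priors on arbitrary classifiers. This determines the frontier and the certification sample size (Sections 3 and 5).
- **A separation between learning and certification.** The hard tasks are learned by averaging $O(d)$ tokens, yet a prior trained on $o(d/\log T)$ tokens leaves the frontier unchanged (Section 6).

## 2 The adapted layer and its certificate

An input $X$ consists of tokens $x_1,\dots,x_n\in\mathbb R^d$ and three quantities supplied by the frozen network: offsets $o_{jt}$, a read-out $v\in\mathbb R^m$ with $\|v\|_1\le1$, and a bias $\theta$. These may vary with the example, so $v$ can act as a gate. In a standard layer, $o_{jt}=(W_0x_t)_j$. For an $L$-Lipschitz activation $\varphi$, the adapter $BA$ produces the score

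$$f_A(X)=\theta+\frac1n\sum_{t=1}^n\sum_{j=1}^m v_j\,\varphi\big(o_{jt}+b_j^\top Ax_t\big).\tag{1}$$

The factor $A\in\mathbb R^{r\times d}$ is trained, with $\|A\|_F^2\le D$. The rows $b_j$ of $B$ have norm at most one, and $b_1,\dots,b_r$ are orthonormal so that the full rank is available. We keep $B$ frozen until Section 4.1.

An input is *admissible* if

$$\|x_t\|^2\le d\quad\text{for all }t,\qquad \frac1n\sum_t x_tx_t^\top\preceq\frac dT I.\tag{2}$$

The first condition is the scale set by layer normalization. The integer $T$ is an effective length: $T$ orthogonal tokens of norm $\sqrt d$ satisfy (2). A *task* is a distribution $\mathcal D$ on admissible inputs and labels $Y\in\{\pm1\}$ such that $Yf_A(X)\ge\gamma$ almost surely for some $A$ with $\|A\|_F^2\le D$.

Priors $P$ and posteriors $Q$ are distributions on any jointly measurable family of classifiers, which need not have the form (1). Write $R_{\mathcal D}(Q)$ and $\widehat R_S(Q)$ for the posterior-averaged zero-one risk on $\mathcal D$ and on a sample $S\sim\mathcal D^N$.

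**Theorem 1 (PAC-Bayes-kl; Maurer, 2004).** *For $N\ge8$, every classifier $h$ satisfies $\mathbb E_S\exp\big(N\operatorname{kl}(\widehat R_S(h)\|R_{\mathcal D}(h))\big)\le2\sqrt N$. Consequently, if $P$ is independent of $S$, then with probability at least $1-\delta$ every $Q$ satisfies*

$$R_{\mathcal D}(Q)\le \mathrm{Cert}(Q):=\operatorname{kl}_+^{-1}\Big(\widehat R_S(Q),\frac{\operatorname{KL}(Q\|P)+\log(2\sqrt N/\delta)}{N}\Big).$$

The function $\operatorname{kl}$ is the relative entropy between Bernoulli laws, and $\operatorname{kl}_+^{-1}$ is its upper inverse in the second argument.

The activation enters the frontier through a classical approximation problem. Let $\mathcal B_s$ consist of the real continuous functions of polynomial growth whose distributional Fourier transform is supported in $[-s,s]$. By the Paley–Wiener–Schwartz theorem, they extend to entire functions of exponential type at most $s$. Put

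$$E_s(\varphi)=\inf_{g\in\mathcal B_s}\|\varphi-g\|_\infty .$$

The *bandwidth* of $\varphi$ at margin $\gamma$ is the number $s_*\in(0,\infty)$ such that $E_s(\varphi)>\gamma$ for $s<s_*$ and $E_s(\varphi)<\gamma$ for $s>s_*$.

Every non-affine Lipschitz activation has a bandwidth at all small margins outside a countable set. Indeed, $E_s$ is nonincreasing and tends to zero, and it vanishes for all $s>0$ only if $\varphi$ is a polynomial. Bernstein's theorem gives $E_1(|\cdot|)=\beta=0.28016\ldots$ (Varga and Carpenter, 1985; Lubinsky, 2007). By scaling, ReLU has $s_*=\beta/(2\gamma)$ at every margin.

## 3 Which certificates can any prior attain?

Define

$$q_*^2=\frac{\log T}{d\,s_*^2},\qquad K_*=\frac{rd}{2}\log\Big(1+\frac{D}{rd\,q_*^2}\Big).\tag{3}$$

The second expression is the isotropic KL envelope of Mondal and Shihab (2026), evaluated at width $q_*$. It is optimal well beyond the family for which it was derived.

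**Theorem 2 (Exact certification frontier).** *Fix $\varphi$ and $\gamma$ with bandwidth $s_*$, and fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold whenever*

$$D\ge1,\qquad T\ge1/c,\qquad (1+D/r)\,T\le cd.\tag{4}$$

*(a) There is one isotropic Gaussian prior $P$ such that every adapter $A$ has an isotropic Gaussian posterior $Q_A$ with*

$$\operatorname{KL}(Q_A\|P)\le(1+\varepsilon)K_*.$$

*Under $Q_A$, the deconvolved predictor (5) errs with probability at most $\varepsilon$ on each admissible example with $Yf_A(X)\ge\gamma$.*

*(b) For every prior $P$ on classifiers, there is a task $\mathcal D$ on which every posterior $Q$ satisfies*

$$\operatorname{KL}(Q\|P)\ge\big(1-2R_{\mathcal D}(Q)-\varepsilon\big)K_*.$$

Appendices A and B give the proofs.

Intermediate risks are attained by mixing. Replace $Q_A$ by a fair coin with probability $2\tau$, and give the coin half of the prior mass. The risk is then at most $\tau+\varepsilon$, and the KL is at most $(1-2\tau)(1+\varepsilon)K_*+\log2$. To first order, the worst-case frontier is therefore the segment from $(0,K_*)$ to $(1/2,0)$.

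Part (b) concerns distributions on functions, so it survives every prediction-preserving correction, including passage to a quotient space. It also covers compression. A prefix-free code defines a prior under which an $\ell$-bit predictor costs at most $\ell\log2$ nats.

**Corollary 3 (Certification sample size).** *Fix also $\tau\in(0,1/3]$ and $\delta\in(0,1/2)$, and set $N_*=K_*/\log\frac1{1-\tau}$. Assume (4) with $c$ sufficiently small.*

- *If $N\ge(1+\varepsilon)N_*$, every adapter with margin $\gamma$ on the sample has $\mathrm{Cert}(Q_A)\le\tau$.*
- *If $8\le N\le(1-\varepsilon)N_*$, then for every prior there is a task on which, with probability at least $1-2\delta$, no posterior has $\mathrm{Cert}(Q)\le\tau$.*

The width threshold $q_{\rm cert}(\tau)$ of Mondal and Shihab (2026) is a necessary condition within the isotropic family. By Corollary 3, comparing it with $q_*$ decides worst-case certifiability over all priors, to first order.

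### 3.1 The cost of nonlinearity

Take $r=D=1$ and $T=\lfloor cd/2\rfloor$. By (2), the score is Lipschitz in $A$ with constant $L\sqrt{d/T}=O(1)$. The worst-case KL needed for small risk is as follows.

| Predictor and posterior | KL in nats |
|---|---|
| Linearized layer, Gaussian | $O(1)$ |
| ReLU layer, ordinary isotropic Gaussian around $A$ | $\Theta(d)$ |
| ReLU layer, deconvolved Gaussian | at most $(1+O(\varepsilon))\,\beta^2d/(8\gamma^2\log d)$ |
| Any prior, any posterior of risk at most $\varepsilon$ | at least $(1-O(\varepsilon))\,\beta^2d/(8\gamma^2\log d)$ |

In the first row, width $q$ adds centered noise of variance at most $L^2q^2d/T$, so a constant width suffices.

In the second row, width $\varepsilon\gamma/\sqrt d$ suffices by Markov's inequality. No larger order is possible. On $T$ orthogonal tokens of norm $\sqrt d$ with zero pre-activations, the noise shifts the pooled ReLU by $(1+o(1))q\sqrt{d/(2\pi)}$. Pooling cannot average this bias away.

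The order $d/\log d$ in the last two rows holds at small margins for every non-affine Lipschitz activation, including GELU.

## 4 Widening the posterior without losing the prediction

The bias can be removed by changing the activation of the stochastic predictor. Fix $g\in\mathcal B_s$ close to $\varphi$, and define

$$g_u(y)=\mathbb E\,g(y+iuZ),\qquad Z\sim\mathcal N(0,1).$$

Imaginary Gaussian noise cancels real Gaussian noise in expectation, a device from measurement-error models (Stefanski, 1989). For a draw $\widetilde A\sim\mathcal N(A,q^2I)$, the deconvolved predictor is the sign of

$$\widetilde f_{\widetilde A}(X)=\theta+\frac1n\sum_{t,j}v_j\,g_{u_{jt}}\big(o_{jt}+b_j^\top\widetilde Ax_t\big),\qquad u_{jt}=q\|b_j\|\|x_t\|.\tag{5}$$

The map from $\widetilde A$ to this classifier does not depend on the sample.

**Proposition 4 (Deconvolved posterior risk).** *Suppose $\|\varphi-g\|_\infty\le\gamma-\eta$ with $\eta>0$, and put $\sigma=q\sqrt d$. Then $L_g=\|g'\|_\infty$ is bounded in terms of $L,\gamma,s$. Every admissible example with $Yf_A(X)\ge\gamma$ satisfies*

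$$\Pr\big\{Y\widetilde f_{\widetilde A}(X)\le0\big\}\le\exp\Big(-\frac{\eta^2T}{8L_g^2\sigma^2e^{s^2\sigma^2}}\Big).\tag{6}$$

Deconvolution inflates the variance by $e^{s^2\sigma^2}$, and pooling divides it by $T$. Equating the two gives $q_*$. The bound holds for any trained $A$. Thus $\widehat R_S(Q_A)$ is at most the empirical margin loss of $A$ plus the right side of (6), with no Monte Carlo step.

### 4.1 Trained output factors and deeper read-outs

With an ungated read-out, training $B$ does not change the leading cost.

**Proposition 5 (Both factors trained).** *Fix $D\ge1$ and a probability vector $v$, and let $B$ be trained subject only to $\|b_j\|\le1$. If $(r\log d+\log m)\log T\le cT$ in addition to (4), both parts of Theorem 2 remain true, with $c$ depending also on $D$. The prior and posterior in part (a) are then Gaussian on $A$ and discrete on $B$.*

A rank-one adapter may also be followed by a frozen token-wise network of any depth. This replaces $\varphi(o_{jt}+\cdot)$ by an arbitrary $L$-Lipschitz function for each token. The Favard–Akhiezer–Krein theorem states that the supremum of $E_s$ over such functions is $\pi L/(2s)$ (Akhiezer, 1956). Our upper bound approximates each function separately, and our lower bound needs only one function with $E_s>\gamma$. Theorem 2 therefore holds for this class with $s_*=\pi L/(2\gamma)$.

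## 5 Why no other prior does better

The hard tasks place the label in the high frequencies of the pre-activation distribution. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ and $\omega(y)=(1+y^2)^{-6}$. From now on, constants $C$ may depend on $\varphi,\gamma,s,\varepsilon$.

**Proposition 6 (Two laws with the same low frequencies).** *Suppose $s>0$ and $E_s(\varphi)>\gamma$. There are an offset $o$ and smooth probability densities $\mu_\pm$ of mean one such that*

1. $\int\varphi(o+y)\,(\mu_+-\mu_-)(y)\,dy>2\gamma$;
2. $\omega/C\le\mu_\pm\le C\omega$ *and* $(1+|y|)\,|\mu_\pm'|\le C\omega$;
3. $H^2\big(\mu_+*\mathcal N(0,\sigma^2),\,\mu_-*\mathcal N(0,\sigma^2)\big)\le C\sigma^{25}e^{-s^2\sigma^2}$ *for $\sigma\ge1$.*

Consider an adapter row $\rho a$ with $\|a\|=1$. Estimating its pre-activations with noise $\sigma$ amounts to locating $a$ in a spherical cap of measure about $(1+\rho^2/\sigma^2)^{-d/2}$. The next theorem says that no appreciably larger set, of any shape, reveals more about the label of a fresh token. Measures on the sphere are normalized.

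**Theorem 7 (One token).** *Let $\rho\ge1/2$ and $1\le\sigma^2\le\sqrt d$. Draw $a$ uniformly from a set $\mathcal A\subset\mathbb S^{d-1}$ of measure at least $(1+\rho^2/\sigma^2)^{-(1-\varepsilon)d/2}$. With $y$ and $z\sim\mathcal N(0,I_d)$ drawn independently, put*

$$x=(y/\rho)\,a+(I-aa^\top)z.\tag{7}$$

*The laws of $x$ under $y\sim\mu_+$ and $y\sim\mu_-$ satisfy*

$$H^2\le C\big(\rho^2/d+\sigma^{25}e^{-s^2\sigma^2}\big).$$

The proof reveals auxiliary tokens until the conditional mean of $a$ nearly stops moving. A Poincaré inequality then shows that a fresh token is nearly Gaussian in every direction orthogonal to that mean, which leaves a one-dimensional deconvolution problem.

For sequences, we use orthogonal tokens. Let $\mathbf y\in\mathbb R^n$, with $n<d$ and $\|\mathbf y\|^2<\rho^2d$. A *frame with projections $\mathbf y$* is a uniformly random tuple of orthogonal vectors of norm $\sqrt d$ satisfying $\langle\rho a,x_t\rangle=y_t$. Let $\mathbb E_{a,\pm}$ refer to $T$ tokens whose projections are independent draws from $\mu_\pm$. Any function of a frame is set to zero when $\|\mathbf y\|^2\ge\rho^2d$.

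**Theorem 8 (Strong converse for sequences).** *There is $c>0$ such that, if $\rho\ge1$, $T\ge1/c$ and $\rho^2T\le cd$, the following holds for every measurable $F:(\mathbb R^d)^T\to[-1,1]$. The set of $a$ with $\mathbb E_{a,+}F-\mathbb E_{a,-}F>\varepsilon$ has measure less than $e^{-k}$, where*

$$k=(1-\varepsilon)\,\frac d2\log\Big(1+\frac{\rho^2s^2}{\log T}\Big).\tag{8}$$

The tokens are dependent, so their squared Hellinger distances need not add. Changing one token at a time gives only a bound of order $TH$, which is too weak. We first average $F$ over subsamples of a frame twice as long. This preserves its expectation, limits the influence of each token, and improves the bound to $\sqrt T\,H$.

Theorem 8 says that each classifier is useful for only an $e^{-k}$ fraction of adapters. A change of measure turns this into Theorem 2(b).

## 6 What an independent prior changes

A prior trained on an independent sample $S_0$ of $N_0$ examples escapes Theorem 2(b), but only after seeing enough tokens.

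**Proposition 9 (Prior split).** *Let $r=D=1$, assume (4), and consider the tasks constructed for Theorem 2(b).*

*(a) For every rule $S_0\mapsto P_{S_0}$, there is such a task on which, with probability at least $1-\delta$, every $Q$ satisfies*

$$\operatorname{KL}(Q\|P_{S_0})\ge\big(1-2R_{\mathcal D}(Q)-\varepsilon\big)K_*-CN_0T-\log(1/\delta).$$

*(b) On every such task, a fixed multiple of the mean token in $S_0$, used as the adapter, has expected risk at most $Cd/(N_0T)$.*

A split of $o(d/\log T)$ tokens thus leaves the frontier unchanged. With a large multiple of $d$ tokens, the point mass from part (b) serves as both prior and posterior and has zero KL. When $T$ is proportional to $d$, a constant number of prior examples replaces $\Theta(d/\log d)$ certification examples.

## 7 Related work

Rescaling and quotient methods remove KL that does not affect the predictor (Rouchouse et al., 2025; Aladrah and Anselmi, 2026; Mondal and Shihab, 2026). Data-dependent priors reduce the displacement that is charged (Dziugaite et al., 2021). Daniely and Granot (2019) compress smooth networks through unbiased randomized descriptions, which is close in spirit to (5). Arunan (2026) studies minimax learning rates for LoRA, whereas we bound the cost of certification.

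Livni and Moran (2020) show that PAC-Bayes cannot account for the learnability of thresholds, a class without a margin. The prior mass available to accurate hypotheses is measured by representation dimension (Beimel et al., 2013), which is equivalent to one-way communication complexity (Feldman and Xiao, 2014). Known communication bounds cover linear forms (Andoni et al., 2023), quadratic forms at order $\sqrt d$ (Gavinsky et al., 2007; Gosset and Smolin, 2019), and $k$-wise parities at order $d^{1-1/k}$ (Verbin and Yu, 2011). We know of no earlier result identifying the order $d/\log d$, or a sharp constant over all priors, for a nonlinear layer.

Several ingredients are classical. Duality between approximation and indistinguishable laws underlies the estimation of nonsmooth functionals (Lepski et al., 1999; Valiant and Valiant, 2011), where Bernstein's constant also appears (Cai and Low, 2011). Logarithmic rates are characteristic of Gaussian deconvolution (Carroll and Hall, 1988). The law (7) is the hidden-direction model of Diakonikolas et al. (2017). Revealing observations to weaken correlations is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012), and our subsampling estimate is a case of the stability of bagging (Soloff et al., 2024). The new step combines these tools to replace an arbitrary set of adapters by a Gaussian observation, with no loss in the constant.

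## 8 Limitations

The frontier is a worst case over tasks, and a particular dataset may be cheaper to certify. The constant $c$ is not optimized, and we report no experiments, so the gain at practical sequence lengths is unmeasured. The converse transfers to any architecture that contains (1), but attainment does not cover nonlinear token mixing after the adapter. For large $D$, the rank dependence uses a gated read-out and frozen $B$. Proposition 9 leaves a factor $\log T$ between its two split sizes.

## 9 Discussion and Conclusion

For a pooled nonlinear LoRA layer, the isotropic Gaussian prior is already optimal to first order among data-independent priors. The avoidable cost lies in the stochastic predictor. Deconvolving its activation widens the posterior by a factor of order $\sqrt{\log T}$, and no change of prior or accounting gains more in the worst case. What remains is nearly linear in the dimension, even at constant margin and bounded sensitivity. Substantially smaller certificates must use further structure in the task or a prior trained on independent data.

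## Appendix A: Attainment proofs

### A.1 Proof of Proposition 4

Choose a Schwartz function $\kappa$ whose Fourier transform equals one near $[-s,s]$. Then $g=g*\kappa$, so

$$g'=\varphi'*\kappa+(g-\varphi)*\kappa',\qquad L_g\le L\|\kappa\|_1+\gamma\|\kappa'\|_1.$$

Since $g'$ has exponential type at most $s$ and is bounded on the real line, $|g'(y+iw)|\le L_ge^{s|w|}$ (Boas, 1954, Chapter 6). Hence $g_u$ is well defined, and

$$\|g_u'\|_\infty\le L_g\,\mathbb Ee^{su|Z|}\le2L_ge^{s^2u^2/2}.$$

The function $g_u$ is real because $Z$ is symmetric. For an independent copy $Z'$, the law of $Z'+iZ$ is rotation invariant. The mean value property therefore gives $\mathbb Eg_u(y+uZ')=g(y)$.

Write $\widetilde A=A+qG$ with $G$ standard Gaussian. The noise in pre-activation $(j,t)$ has standard deviation $u_{jt}\le\sigma$. Thus $\mathbb E\widetilde f_{\widetilde A}(X)$ equals (1) with $g$ in place of $\varphi$, and $Y\,\mathbb E\widetilde f_{\widetilde A}(X)\ge\eta$.

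By (2) and Cauchy–Schwarz, $\|n^{-1}\sum_tw_tx_t\|\le\max_t|w_t|\sqrt{d/T}$ for any scalars $w_t$. Since $\|v\|_1\le1$ and $\|b_j\|\le1$,

$$\big\|\nabla_G\widetilde f_{\widetilde A}(X)\big\|_F\le2L_g\,\sigma e^{s^2\sigma^2/2}/\sqrt T.$$

Gaussian concentration for Lipschitz functions gives (6). ∎

### A.2 Proof of Theorem 2(a)

Take $s=(1+\varepsilon')s_*$, and choose $g\in\mathcal B_s$ with $\|\varphi-g\|_\infty<\gamma$. Set $dq^2=\sigma^2=(1-\varepsilon')\log T/s^2$. The exponent in (6) has order $T^{\varepsilon'}/\log T$, so the error is at most $\varepsilon$ for large $T$.

Let $P=\mathcal N(0,p^2I)$ with $p^2=q^2+D/(rd)$, and let $Q_A=\mathcal N(A,q^2I)$. The prior depends only on the declared radius $D$. We have

$$\operatorname{KL}(Q_A\|P)=\frac12\Big[\frac{\|A\|_F^2+rdq^2}{p^2}-rd+rd\log\frac{p^2}{q^2}\Big]\le\frac{rd}2\log\Big(1+\frac D{r\sigma^2}\Big).$$

For $t\ge1$, $\log(1+tx)\le t\log(1+x)$. The KL is thus at most $(1+\varepsilon')^2(1-\varepsilon')^{-1}K_*$, which is at most $(1+\varepsilon)K_*$ for small $\varepsilon'$. ∎

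## Appendix B: Converse proofs

We use standard properties of Hellinger distance. It is a metric and does not increase under Markov kernels. Its square is jointly convex and at most $2$. By Cauchy–Schwarz,

$$\Big|\int G\,(p-p')\Big|\le H(p,p')\Big(2\int G^2(p+p')\Big)^{1/2}.\tag{9}$$

### B.1 Proof of Proposition 6

Let $\mathcal S$ be the space of real Schwartz functions whose Fourier transform vanishes on $[-s,s]$. Suppose that $|\int\varphi\psi|\le\gamma\|\psi\|_1$ for all $\psi\in\mathcal S$. By Hahn–Banach, this functional is represented by some $h$ with $\|h\|_\infty\le\gamma$. Then $\varphi-h$ annihilates $\mathcal S$, so its spectrum lies in $[-s,s]$ and it agrees almost everywhere with a member of $\mathcal B_s$. This contradicts $E_s(\varphi)>\gamma$.

After rescaling, we obtain $\psi\in\mathcal S$ with $\|\psi\|_1<2$ and $\int\varphi\psi>2\gamma$. Since $\widehat\psi$ vanishes near zero, $\int\psi=\int y\psi=0$. Define

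$$\mu_\pm=\tfrac12\Big(\sqrt{\psi^2+\lambda^2\omega^2}\pm\psi\Big),$$

choosing $\lambda>0$ by continuity so that both functions integrate to one. Then $\mu_+-\mu_-=\psi$ and $\mu_\pm\le C\omega$. The identity $\mu_+\mu_-=\lambda^2\omega^2/4$ gives the lower bound in item 2. The inequality $|\mu_\pm'|\le|\psi'|+\lambda|\omega'|$ gives the derivative bound.

The two densities have the same mean. Translate them to have mean one, and absorb the translation into $o$. This preserves item 2 and membership of $\psi$ in $\mathcal S$, and it proves item 1.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Restricting the convolution to $[-1,1]$ shows that $\mu_+*\phi_\sigma\ge\omega/(C\sigma)$. By Plancherel's theorem,

$$H^2\le C\sigma\int(1+y^2)^6(\psi*\phi_\sigma)^2\,dy\le C\sigma\sum_{j=0}^6\int\big|\partial_\xi^j\big(\widehat\psi(\xi)e^{-\sigma^2\xi^2/2}\big)\big|^2d\xi.$$

The derivatives of $e^{-\sigma^2\xi^2/2}$ up to order six are bounded by $C\sigma^{12}(1+|\xi|)^6e^{-\sigma^2\xi^2/2}$. All derivatives of $\widehat\psi$ decay rapidly and vanish on $[-s,s]$. Item 3 follows. ∎

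### B.2 Proof of Theorem 7

We may assume $d$ is large, by increasing $C$. Put

$$\alpha=\frac{\rho^2}{\rho^2+\sigma^2}\ge\frac1{5\sqrt d},\qquad M=\lfloor\varepsilon_1\alpha d\rfloor,$$

where $\varepsilon_1$ is a small constant. The measure of $\mathcal A$ is at least $(1-\alpha)^{(1-\varepsilon)d/2}$.

Let $\nu$ be the density proportional to $(1+y^2)\omega(y)$. It has a finite eighth moment. Given $a$, draw $M$ independent auxiliary pairs $(\tilde x_i,\tilde y_i)$ from (7), with $\tilde y_i\sim\nu$. Let $\mathcal F_i$ be generated by the first $i$ pairs.

**Step 1: no observable direction has large overlap.** We claim that every $\mathcal F_M$-measurable unit vector $u$ satisfies

$$\Pr\{\langle u,a\rangle^2>\alpha\}\le C/d.\tag{10}$$

Let $V$ be the span of the auxiliary tokens and $P_V$ the projection onto it. The matrix with these tokens as rows is $\tilde{\mathbf y}a^\top/\rho+Z$, where $Z$ is standard Gaussian on $a^\perp$. Its Gram matrix dominates $ZZ^\top$, so

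$$\|P_Va\|^2\le\frac{\|\tilde{\mathbf y}\|^2}{\rho^2\lambda_{\min}(ZZ^\top)}.$$

Condition on $a$. A fourth-moment bound gives $\|\tilde{\mathbf y}\|^2\le2M\,\mathbb E\tilde y_1^2$ except with probability $C/M^2\le C/d$. The standard Gaussian singular value bound gives $\lambda_{\min}(ZZ^\top)\ge d/2$ except with probability $e^{-d/C}$. Hence, except with probability $C/d$,

$$\|P_Va\|^2\le C_1\varepsilon_1\alpha,\tag{11}$$

where $C_1$ does not depend on $\varepsilon_1$.

Let $\zeta$ be the cosine between the projections of $a$ and $u$ onto $V^\perp$, with $\zeta=0$ if either projection vanishes. Then

$$1-\langle u,a\rangle^2\ge\operatorname{dist}(a,V+\mathbb Ru)^2=(1-\|P_Va\|^2)(1-\zeta^2).$$

For $t\in[0,1]$, we have $1-t\alpha\ge(1-\alpha)^t$. So (11) and $\langle u,a\rangle^2>\alpha$ together imply

$$1-\zeta^2<(1-\alpha)^{1-C_1\varepsilon_1}.\tag{12}$$

Suppose for the moment that $a$ is uniform on the whole sphere, with $u$ the same function of the pairs. The likelihood of the tokens depends on $a$ only through $P_Va$. Given the pairs, the direction of $a-P_Va$ is therefore uniform in $V^\perp$.

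For a uniform unit vector $w\in\mathbb R^{d-M}$, the variable $1-w_1^2-w_2^2$ has distribution function $t^{(d-M-2)/2}$. Thus (12) has probability at most $(1-\alpha)^{(1-C_1\varepsilon_1)(d-M-2)/2}$. Conditioning on $a\in\mathcal A$ multiplies this by at most $(1-\alpha)^{-(1-\varepsilon)d/2}$. For small $\varepsilon_1$, the product is at most $e^{-\varepsilon\alpha d/4}\le C/d$. This proves (10).

**Step 2: choosing how much to reveal.** The vectors $m_i=\mathbb E[a\mid\mathcal F_i]$ form a martingale. Applying (10) to the direction $u$ of $m_M$ gives

$$\mathbb E\|m_M\|^2\le\mathbb E\langle u,a\rangle^2\le2\alpha.$$

Martingale increments are orthogonal, so some deterministic $i<M$ satisfies

$$\mathbb E\|m_{i+1}-m_i\|^2\le2\alpha/M\le C/d.\tag{13}$$

Fix this $i$. From now on, $u$ is an $\mathcal F_i$-measurable unit vector with $m_i\in\mathbb Ru$, and $\Pi=I-uu^\top$.

**Step 3: the other directions are nearly Gaussian.** Let $\Gamma$ be standard Gaussian measure on $\mathbb R^d$. Given $a$, a fresh token with $y\sim\mu_\pm$ has $\Gamma$-density $\ell_\pm(\langle a,x\rangle)$, where $\ell_\pm(w)=\rho\mu_\pm(\rho w)/\phi_1(w)$. Given $\mathcal F_i$, its density is the smooth positive function

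$$p_\pm(x)=\mathbb E[\ell_\pm(\langle a,x\rangle)\mid\mathcal F_i].$$

Let $\bar p_\pm$ be the Gaussian average of $p_\pm$ over the coordinates orthogonal to $u$. Any nonnegative $p$ satisfies $\mathbb E(\sqrt p-\sqrt{\mathbb Ep})^2\le2\operatorname{Var}\sqrt p$. The Gaussian Poincaré inequality in those coordinates therefore gives

$$H^2(p_\pm,\bar p_\pm)\le\frac12\int\|\Pi\nabla\log p_\pm\|^2\,p_\pm\,d\Gamma.\tag{14}$$

Put $b_\pm(y)=\rho\mu_\pm'(y)/\mu_\pm(y)+y/\rho$, which equals $(\log\ell_\pm)'(y/\rho)$. For the fresh pair $(x,y)$, Bayes' rule, the tower property, and $\Pi m_i=0$ yield

$$\Pi\nabla\log p_\pm(x)=\mathbb E\Big[b_\pm(y)\,\Pi\big(\mathbb E[a\mid\mathcal F_i,x,y]-m_i\big)\,\Big|\,\mathcal F_i,x\Big].$$

Define

$$e(y)=\mathbb E\Big[\big\|\mathbb E[a\mid\mathcal F_i,x,y]-m_i\big\|^2\,\Big|\,y\Big].$$

This function does not depend on which positive density generates $y$, because $y$ is independent of $(a,\mathcal F_i)$. In particular, $\int e\,\nu$ is the left side of (13). Item 2 of Proposition 6 gives $b_\pm^2\mu_\pm\le C\rho^2\nu$. By (14) and Jensen's inequality,

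$$\mathbb EH^2(p_\pm,\bar p_\pm)\le\tfrac12\int b_\pm^2\,e\,\mu_\pm\le C\rho^2/d.\tag{15}$$

**Step 4: the remaining direction.** The distance $H(\bar p_+,\bar p_-)$ equals the distance between the two conditional laws of $\langle u,x\rangle$. Given $a$, with $w=\langle u,a\rangle$, this variable is distributed as

$$wy/\rho+\sqrt{1-w^2}\,Z_0,\qquad Z_0\sim\mathcal N(0,1).$$

If $0<w^2\le\alpha$, it is a rescaling of $y$ plus Gaussian noise of variance $\rho^2(1-w^2)/w^2\ge\sigma^2$. If $w=0$, the two laws coincide. Joint convexity, data processing, item 3 of Proposition 6, and (10) give

$$\mathbb EH^2(\bar p_+,\bar p_-)\le C\sigma^{25}e^{-s^2\sigma^2}+C/d.\tag{16}$$

By joint convexity, the squared distance in the theorem is at most $\mathbb EH^2(p_+,p_-)$. The triangle inequality, (15), and (16) complete the proof. ∎

### B.3 Proof of Theorem 8

The orthogonal maps fixing $a$ act transitively on frames with given projections, and the uniform law is the unique invariant one. This has three consequences.

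- A subtuple of a frame is a frame with the corresponding projections.
- If $a$ is uniform, then given a frame with span $V$ and its projections $\mathbf y$, the component $a_\perp\in V^\perp$ has uniform direction and squared norm $1-\|\mathbf y\|^2/(\rho^2d)$.
- Given $a$ and a frame, a further token with projection $y$ is uniform on $\{x\in V^\perp:\|x\|^2=d,\ \langle\rho a,x\rangle=y\}$.

Let $\mathcal A$ have measure at least $e^{-k}$, and draw $a$ uniformly from it. It suffices to show that the average of $\mathbb E_{a,+}F-\mathbb E_{a,-}F$ is at most $\varepsilon$. Put $\varepsilon'=\varepsilon/5$ and $\sigma^2=(1+\varepsilon')\log T/s^2$.

**Step 1: subsampling and interpolation.** For $2T$ tokens, let $\bar F$ be the average of $F$ over all ordered $T$-tuples of distinct indices. For $\lambda\in[0,1]$, put $\mu_\lambda=(1-\lambda)\mu_-+\lambda\mu_+$. Let $J(\lambda)=\mathbb E\bar F$ when the projections are independent with density $\mu_\lambda$.

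For small $c$, Chebyshev's inequality shows that up to $2T+1$ independent projections from these densities have squared norm above $\varepsilon'd$ with probability at most $C/d$. Hence $J(1)-J(0)$ is within $C/d$ of the average that we must bound.

Differentiating the product density and using symmetry gives

$$J'(\lambda)=2T\big(\mathbb E\bar F(x^+,x_2,\dots,x_{2T})-\mathbb E\bar F(x^-,x_2,\dots,x_{2T})\big),$$

where the projection of $x^\pm$ has density $\mu_\pm$.

Extend the frame by a token $x_{2T+1}$ with projection density $\mu_\lambda$. Let $W$ consist of $x_2,\dots,x_{2T+1}$ and their projections. Let $\mathcal E$ be the event that these projections have squared norm at most $\varepsilon'd$. Define

$$G(x)=\bar F(x,x_2,\dots,x_{2T})-\bar F(x_2,\dots,x_{2T+1}),$$

with $G=0$ if the extended frame does not exist. The subtracted term does not involve the first token, and the exceptional events have probability at most $C/d$. Therefore

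$$|J'(\lambda)|\le2T\,\big|\mathbb E[1_{\mathcal E}G(x^+)]-\mathbb E[1_{\mathcal E}G(x^-)]\big|+CT/d.\tag{17}$$

**Step 2: one token has little influence.** Fix any $2T+1$ tokens. Let $I$ be a uniformly random ordered $T$-tuple of distinct indices, and let $F_I$ be the corresponding value of $F$. The value of $\bar F$ with token $i$ omitted is $\bar F_{-i}=\mathbb E[F_I\mid i\notin I]$, so

$$\bar F_{-i}-\mathbb EF_I=-\frac{\operatorname{Cov}(F_I,1_{i\in I})}{\Pr(i\notin I)}.$$

The covariance matrix of the indicators has operator norm at most $1/2$. Hence $\sum_i\operatorname{Cov}(F_I,1_{i\in I})^2\le1/2$. Since $\Pr(i\notin I)\ge1/2$,

$$\sum_i(\bar F_{-i}-\mathbb EF_I)^2\le2.$$

When all projections have density $\mu_\lambda$, the tokens are exchangeable, and this gives $\mathbb EG^2\le8/(2T+1)$. Since $\mu_\pm\le C\mu_\lambda$,

$$\mathbb EG(x^\pm)^2\le C/T.\tag{18}$$

**Step 3: reduction to one token.** Let $H_W$ be the Hellinger distance between the laws of $x^+$ and $x^-$ given $W$. Nonexistence of the token counts as one additional outcome.

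Work on $\mathcal E$. Let $V$ be the span of the tokens in $W$, and put $d_1=d-2T$. Given $W$, the direction of $a_\perp$ is uniform on a subset of the unit sphere of $V^\perp$. The measure $\pi_W$ of this subset is the conditional probability of $\mathcal A$ under a uniform $a$. Thus

$$\Pr\{\mathcal E,\ \pi_W<e^{-k}/d\}\le e^k\,\mathbb E_{\rm unif}\big[1_{\mathcal E}\,\pi_W1\{\pi_W<e^{-k}/d\}\big]\le1/d.$$

Set $\rho_1=\rho\|a_\perp\|\sqrt{d/d_1}$, so that $(1-\varepsilon')\rho^2\le\rho_1^2\le2\rho^2$. For small $c$, we have $d_1\ge(1-\varepsilon')d$ and $1\le\sigma^2\le\sqrt{d_1}$. Concavity of the logarithm gives

$$(1-\varepsilon')\frac{d_1}2\log\Big(1+\frac{\rho_1^2}{\sigma^2}\Big)\ge(1-\varepsilon')^4\,\frac d2\log\Big(1+\frac{\rho^2s^2}{\log T}\Big)\ge k+\log d.$$

The last inequality holds because the middle expression exceeds $k$ by at least $d/(C\log d)$. So, when $\pi_W\ge e^{-k}/d$, Theorem 7 applies in $V^\perp$ with parameters $(d_1,\rho_1,\sigma,\varepsilon')$.

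It remains to compare the token (7) with a frame token. Rescale the former to have norm $\sqrt d$. Its inner product with $\rho a$ becomes

$$y'=y\,\Big(1+\chi+\frac{y^2}{\rho_1^2d_1}\Big)^{-1/2},$$

where $d_1(1+\chi)$ is an independent chi-squared variable with $d_1-1$ degrees of freedom. Given $a$ and $y'$, the rescaled token is uniform on its slice of the sphere. Both tokens therefore arise from the same Markov kernel, applied to $y'$ and to $y$ respectively.

Condition on $\chi$ with $|\chi|\le1/2$. On $|y|\le d^{1/4}$, the map $y\mapsto y'$ is increasing, and both $y'/y$ and $dy'/dy$ equal $\exp(O(|\chi|+d^{-1/2}))$. Since $|y\mu_\pm'/\mu_\pm|\le C$, the density of $y'$ differs from $\mu_\pm$ by a factor of the same form on the image of this interval. Both laws put mass at most $C/d$ outside that image. Finally, $\mathbb E\chi^2\le C/d$, which also bounds $\Pr\{|\chi|>1/2\}$ up to a constant. Joint convexity gives

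$$H^2(\operatorname{law}(y'),\mu_\pm)\le C/d.$$

By data processing and the triangle inequality,

$$\mathbb E[1_{\mathcal E}H_W^2]\le C\big(\rho^2/d+\sigma^{25}T^{-1-\varepsilon'}\big).\tag{19}$$

**Step 4: conclusion.** Apply (9) conditionally on $W$, and then Cauchy–Schwarz over $W$. Equations (17)–(19) give, uniformly in $\lambda$,

$$|J'(\lambda)|\le C\big(\rho^2T/d+\sigma^{25}T^{-\varepsilon'}\big)^{1/2}+CT/d.$$

The right side tends to zero as $c\to0$. Integrating over $\lambda$ proves the theorem. ∎

### B.4 Proof of Theorem 2(b)

Let $r'=\min\{r,\lfloor D\rfloor\}$ and $\rho^2=D/r'$. Then $1\le\rho^2\le2(1+D/r)$. Fix $s<s_*$, take $o$ and $\mu_\pm$ from Proposition 6, and apply Theorem 8 with an accuracy $\varepsilon_0\le\varepsilon/4$. Let $k$ be the resulting value of (8).

For $s$ close to $s_*$ and $\varepsilon_0,c$ small,

$$(1-\varepsilon/4)K_*\le r'k\le K_*,\qquad\log2\le\varepsilon k/4.\tag{20}$$

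If $r'=r$, the first inequality follows from concavity. If $r'<r$, it follows from $\rho^2\le2$ and $K_*\le Ds_*^2d/(2\log T)$, since the logarithm in (8) is then nearly linear. The second inequality holds because $t\log(1+x/t)$ increases in $t$. The third holds because $k\ge d/(C\log d)$.

**The tasks.** For unit vectors $a_1,\dots,a_{r'}$, put $A=\rho\sum_{j\le r'}b_ja_j^\top$, so that $\|A\|_F^2=D$. Set all offsets to $o$, and set

$$\theta=-\tfrac12\int\varphi(o+y)(\mu_++\mu_-)(y)\,dy.$$

Generate an example from $\mathcal D_A$ as follows.

1. Draw $j\le r'$ and $Y\in\{\pm1\}$ uniformly, and let $v$ select hidden unit $j$.
2. Draw $\mathbf y\sim\mu_Y^{\otimes T}$, conditioned on $\|\mathbf y\|^2\le C_0T$ and $Y\big(\theta+T^{-1}\sum_t\varphi(o+y_t)\big)\ge\gamma$.
3. Draw a frame with projections $\mathbf y$ along $\rho a_j$.

For a large constant $C_0$, the conditioning event has probability at least $1-C/T$, by item 1 of Proposition 6 and Chebyshev's inequality. The frame exists for small $c$ and satisfies (2). Since $b_j^\top Ax_t=y_t$, the distribution $\mathcal D_A$ is a task.

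**Change of measure.** For each $j$, a classifier $h$ defines a function $F_j$ of the tokens. Let $U(h,A)$ count the indices with $\mathbb E_{a_j,+}F_j-\mathbb E_{a_j,-}F_j>\varepsilon_0$. Allowing for the conditioning, we have for large $T$

$$1-2R_{\mathcal D_A}(h)\le U(h,A)/r'+\varepsilon/4.\tag{21}$$

Draw the $a_j$ independently and uniformly. For fixed $h$, the $r'$ events are independent, and each has probability less than $e^{-k}$ by Theorem 8. Hence

$$\mathbb E_Ae^{kU(h,A)}\le2^{r'}.\tag{22}$$

Averaging over $h\sim P$ shows that some $A$ satisfies

$$\mathbb E_{h\sim P}\,e^{kU(h,A)}\le2^{r'}.\tag{23}$$

For this $A$, the Donsker–Varadhan inequality gives $\operatorname{KL}(Q\|P)\ge k\,\mathbb E_QU-r'\log2$ for all $Q$. By (20) and (21),

$$k\,\mathbb E_QU-r'\log2\ge\big(1-2R_{\mathcal D_A}(Q)-\varepsilon\big)K_*.\tag{24}$$

This proves the theorem. ∎

## Appendix C: Sample size, trained factors, and split priors

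### C.1 Proof of Corollary 3

Apply Theorem 2 with an accuracy $\varepsilon'$ that is small in terms of $\varepsilon$ and $\tau$.

If $A$ has margin $\gamma$ on $S$, then $\widehat R_S(Q_A)\le\varepsilon'$ and the KL is at most $(1+\varepsilon')K_*$. As $\varepsilon'\to0$, we have $\operatorname{kl}(\varepsilon'\|\tau)\to\log\frac1{1-\tau}$. As $c\to0$, we have $K_*\to\infty$, so the confidence term divided by $N$ vanishes. This proves the first claim.

For the second, take $A$ satisfying (23). By Theorem 1 and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{h\sim P}\exp\Big(kU(h,A)+N\operatorname{kl}\big(\widehat R_S(h)\|R_{\mathcal D_A}(h)\big)\Big)\le2^{r'}\cdot\frac{2\sqrt N}\delta.$$

Write $R$ and $\widehat R$ for the two risks of $Q$. Donsker–Varadhan, convexity of $\operatorname{kl}$, and (24) give

$$\operatorname{KL}(Q\|P)+\log(2\sqrt N/\delta)\ge(1-2R-\varepsilon')K_*+N\operatorname{kl}(\widehat R\|R).$$

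Intersect with the event of Theorem 1, and suppose that $\mathrm{Cert}(Q)\le\tau$. Then $R\le\tau$, and the left side is at most $N\operatorname{kl}(\widehat R\|\tau)$. Moreover,

$$\operatorname{kl}(\widehat R\|\tau)-\operatorname{kl}(\widehat R\|R)\le\log\frac{1-R}{1-\tau}\le\log\frac1{1-\tau}-R\le(1-2R)\log\frac1{1-\tau},$$

where the last step uses $2\log\frac1{1-\tau}\le1$. Since $1-2R\ge1/3$, we obtain $N\ge(1-3\varepsilon')N_*$. This is a contradiction when $3\varepsilon'<\varepsilon$. ∎

### C.2 Proof of Proposition 5

For the converse, make all rows of $B$ equal to one unit vector, and use Appendix B.4 with $r'=1$ and $\rho^2=D$. Because $D$ is fixed, (20) still holds for large $T$.

For attainment, take $g$ and its slack $\eta$ from Appendix A.2. Up to a term computable from the input, the score is $\sum_jv_j\Psi_j(b_j)$, where

$$\Psi_j(b)=\frac1n\sum_t\big[\varphi(o_{jt}+b^\top Ax_t)-\varphi(o_{jt})\big].$$

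Each $\Psi_j$ vanishes at zero. By (2), it is Lipschitz with constant $\Lambda=L\sqrt{Dd/T}$.

Draw $M=\lceil C\Lambda^2\rceil$ indices independently from $v$, and round their rows to a fixed $1/(C\Lambda)$-net of the unit ball. Replace the weighted sum by the average over these indices. By Chebyshev's inequality, at each input the score changes by more than $\eta/2$ with probability at most $\varepsilon/2$. The new score again has the form (1), so Proposition 4 applies with margin $\gamma-\eta/2$ and slack $\eta/2$.

Give the lists of indices and rounded rows a uniform prior. This adds at most

$$M\big(\log m+r\log(1+2C\Lambda)\big)\le C'(d/T)(\log m+r\log d)\le C'c\,d/\log T$$

nats, which is at most $\varepsilon K_*/2$ for small $c$. Applying Appendix A.2 with accuracy $\varepsilon/2$ completes the proof. ∎

### C.3 Proof of Proposition 9

Here $\rho=1$, the tasks are indexed by one unit vector $a$, and we may take $b_1=1$.

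(a) Compare an example with a reference example consisting of a uniform label and an independent, unconstrained uniform frame. Under the reference law, the projections along $a$ have density

$$\frac{\Gamma(d/2)}{\Gamma((d-T)/2)\,(\pi d)^{T/2}}\big(1-\|\mathbf y\|^2/d\big)^{(d-T-2)/2},$$

where $\Gamma$ now denotes the gamma function. For small $c$, this density is at least $e^{-CT}$ on $\|\mathbf y\|^2\le C_0T$. Given the projections, the two frame laws agree. Since $\mu_\pm$ are bounded, one example has likelihood ratio at most $e^{CT}$.

The reference law does not depend on $a$, so (22) gives

$$\mathbb E_a\,\mathbb E_{S_0}\,\mathbb E_{h\sim P_{S_0}}e^{kU(h,a)}\le2e^{CN_0T}.$$

Choose $a$ for which the inner expectation satisfies this bound. Markov's inequality over $S_0$, Donsker–Varadhan, and (24) prove the claim.

(b) By symmetry, $\mathbb Ex_t=\kappa a$, where $\kappa$ is the mean projection after conditioning. This number does not depend on $a$, and it is at least $1/2$ for large $T$ because $\mu_\pm$ have mean one. Let $\widehat a$ be the mean of all tokens in $S_0$, divided by $\kappa$. The mean token of each example has squared norm $d/T$, so

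$$\mathbb E\|\widehat a-a\|^2\le\frac{4d}{N_0T}.$$

For a fresh example, symmetry also gives

$$\mathbb E\,x_tx_t^\top=(\mathbb Ey_t^2)\,aa^\top+\frac{d-\mathbb Ey_t^2}{d-1}(I-aa^\top)\preceq CI.$$

Therefore $\mathbb E|f_{\widehat a}(X)-f_a(X)|^2\le Cd/(N_0T)$. An error requires $|f_{\widehat a}(X)-f_a(X)|\ge\gamma$, and Markov's inequality completes the proof. ∎
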